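\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Alg}[Thm]{Algorithm}
\newtheorem{Pro}[Thm]{Problem}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\f}{\mathbf{f}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\im}{Im}

\title{How Small Can the Exceptional Set Be in the\\ Generic Identification of Hidden Markov Processes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

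\begin{document}
\maketitle

\begin{abstract}
A generic identification routine decides whether a distribution on strings of length $n$ stems from a hidden Markov process on $d$ states, and infers parameters, unless these lie in an exceptional variety. Sch\"onhuth gave such a routine for two letters and $n\ge 2d-1$, with an exceptional variety of codimension one. We show that for three or more letters, codimension of order $\sqrt{d/\log d}$ is attainable in polynomial time. For two letters the same holds apart from one hypersurface, that of singular transition matrices. Under the randomized exponential time hypothesis neither result can be improved, and removing the exceptional set altogether costs a factor $2^{\Theta(d^2)}$ in running time. For any fixed codimension our routines need only strings of length $2\log_{|\Sigma|}d+O(1)$. Stationarity is not assumed.
\end{abstract}

\section{Introduction}

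Which distributions arise from hidden Markov processes (HMPs), and from which parameters, has been asked since \cite{BK,Gilbert}. Throughout, $\Sigma=\{1,\dots,k\}$ is a fixed alphabet with $k\ge2$. Let $\cH_d$ be the real affine space of triples $\Theta=(M,E,\pi)$, where the transition matrix $M\in\R^{d\times d}$ and the emission matrix $E\in\R^{d\times k}$ have unit row sums and the entries of $\pi\in\R^d$ sum to one. The non-negative triples are called \emph{stochastic} and form the set $\cH_{d,+}$. With $O_a=\diag(e_{1a},\dots,e_{da})$ and $T_a=O_aM$, the string probabilities are
\[
\f_{n,d}(\Theta)=\big(\pi'T_{a_1}\cdots T_{a_n}\one\big)_{a_1\dots a_n\in\Sigma^n}.
\]

\begin{Pro}[Finite Identification]\label{pro}
Given $d$ and the table of a rational probability distribution $\Prob$ on $\Sigma^n$, find $\Theta\in\cH_{d,+}$ with $\f_{n,d}(\Theta)=\Prob$, or report that there is none.
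\end{Pro}

By a \emph{routine} we mean a deterministic algorithm that either returns such a $\Theta$, with real algebraic entries, or rejects. A set $\cN\subset\cH_d$ is an \emph{exceptional set} of the routine if no $\Prob\in\f_{n,d}(\cH_{d,+}\setminus\cN)$ is rejected. The answer is then correct for every $\Prob\notin\f_{n,d}(\cN)$. A routine has \emph{overhead} $\tau(d)$ if its running time is at most $\tau(d)$ times a fixed polynomial in $d$ and the bit length of $\Prob$. This length is at least $k^n$, so for $n\ge2d-1$ an overhead of $2^{O(d)}$ means polynomial time.

The main theorem of Sch\"onhuth \cite{Sch} solves Problem~\ref{pro} generically for $k=2$ and $n\ge2d-1$. Its exceptional set consists of the parametrizations where $\det M=0$, where two states are \emph{aliased} (have equal rows in $E$), or where the process has rank less than $d$. It has codimension one.

Other work has concentrated on the string length. Allman, Matias and Rhodes \cite{AMR} show that larger alphabets permit shorter strings. Huang, Ge, Kakade and Dahleh \cite{HGKD} reach length $O(\log_kd)$, and Sharan, Kakade, Liang and Valiant \cite{SKLV} reach $2\lceil\log_kd\rceil+1$. These results again exclude a proper subvariety, with no further bound on its codimension. Some exceptional cases have been treated separately: singular $M$ for $k\ge d$ in \cite{HGKD}, and a single aliased pair by Weiss and Nadler \cite{WN}. Without genericity, minimizing probabilistic automata is NP-hard and reduces to the existential theory of the reals \cite{KW}. Zubia and Jansen \cite{ZJ} prove PSPACE upper bounds and $\forall\R$-hardness for deciding whether a given HMP is identifiable.

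Here we ask how small the exceptional set can be made, and at what cost.

\begin{Thm}\label{t.upper}
\leavevmode
\begin{itemize}
\item[(a)] For $n\ge2d-1$ there is a routine with empty exceptional set and overhead $2^{O(d^2)}$.
\end{itemize}
Now let $c\ge1$ be an integer, $d\ge k^2(3c+2k)$ and $n\ge2\lceil\log_kd\rceil+6c+4k+1$. There is a variety $\cN_{d,c}\subset\cH_d$ of codimension greater than $c$ with the following properties.
\begin{itemize}
\item[(b)] If $k\ge3$, there is a routine with exceptional set $\cN_{d,c}$ and overhead $d^{O(c^2)}$.
\item[(c)] If $k=2$, there is a routine with exceptional set $\cN_{d,c}\cup\{\det M=0\}$ and overhead $d^{O(c^2)}$, and one with exceptional set $\cN_{d,c}$ and overhead $d^{O(cd)}$.
\item[(d)] Let $\Theta\notin\cN_{d,c}$ have no aliased states, and let $\det M\ne0$ if $k=2$. Then $\f_{n,d}(\Theta)$ determines $\Theta$ within $\cH_d$ up to permutation of the states.
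\end{itemize}
The implied constants depend on $k$ only.
\end{Thm}

Our lower bounds are conditional on the \emph{randomized exponential time hypothesis} (rETH): for some $\beta>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\beta\nu})$. Call varieties $\cN_d\subset\cH_d$ \emph{admissible} if they are cut out by polynomials of degree $2^{2^{O(d)}}$. This mild condition prevents a variety from simply listing the fibers over all short inputs, and the $\cN_{d,c}$ satisfy it. A routine \emph{has codimension} $c(d)$ if, for all large $d$, it has an admissible exceptional variety of codimension at least $c(d)$.

\begin{Thm}\label{t.lower}
Assume rETH and let $n=2d-1$.
\begin{itemize}
\item[(a)] No routine with empty exceptional set has overhead $2^{o(d^2)}$.
\item[(b)] No polynomial-time routine has codimension $\omega(\sqrt{d/\log d})$. For fixed rational $\alpha\in[\frac12,1)$, no routine of codimension $c=\lceil d^\alpha\rceil$ has overhead $d^{o(c^2)}$.
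\item[(c)] Let $k=2$. No routine with overhead $d^{o(d)}$ has, for all large $d$, an admissible exceptional variety that does not contain $\{\det M=0\}$.
\end{itemize}
\end{Thm}

Taking $c=\lfloor\sqrt{d/\log d}\rfloor$, and then constant $c$, in Theorem~\ref{t.upper} gives the following.

\begin{Cor}
Assume rETH and let $n=2d-1$. The largest codimension attainable in polynomial time is $1$ if $k=2$, and is of order $\sqrt{d/\log d}$ if $k\ge3$. For $k=2$, the optimal overhead for any fixed codimension $c\ge2$ is $d^{\Theta(d)}$.
\end{Cor}

For $k=2$ and $1\ll c\ll d$, a gap remains between our upper and lower bounds.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We reconstruct $M$ and the $O_a$, up to a change of basis, without inverting $M$. Commutation and Koszul relations are established tools for decomposing overcomplete tensors \cite{Strassen,Koiran,KMW}, as is passing to higher degrees \cite{TV}. We use them in a form whose failure we can confine to high codimension.
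\item We resolve the remaining ambiguity by polynomial systems in few unknowns. This follows the strategy of \cite{AGKM,Moitra} for non-negative matrix factorization. Changes of basis among aliased states appear in \cite{IAK,WN}. Theorem~\ref{t.upper}(a) is a short consequence of the certificate in \cite{KW}, used for HMPs in \cite{ZJ}; the new point there is that it is optimal.
\item We give reductions whose hard instances escape every admissible variety of the relevant codimension. Like the lower bound in \cite{AGKM}, they start from a sum problem.
\end{itemize}

\paragraph{Organization of Sections.}
Section~\ref{s.proc} collects facts on processes and defines regular parametrizations. Section~\ref{s.dim} constructs $\cN_{d,c}$, and section~\ref{s.rec} reconstructs regular parametrizations from Hankel matrices. Theorem~\ref{t.upper} is proved in section~\ref{s.alg} and Theorem~\ref{t.lower} in section~\ref{s.low}.

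\paragraph{Major Notation.}
A prime denotes transposition, $\one$ is the all-ones vector, and $\epsilon$ is the empty string. For $v=a_1\dots a_m$ we put $T_v=T_{a_1}\cdots T_{a_m}$. For $|v|\le n$, the probability under $\Prob$ of the prefix $v$ is $p(v)$. If $\Prob=\f_{n,d}(\Theta)$, then $p(v)=\pi'T_v\one$. Inequalities between matrices are entrywise.

\section{Processes}\label{s.proc}

\subsection{Finitary Processes}

An $r$-dimensional \emph{representation} of a function on $\Sigma^*$ writes it as $v\mapsto x'A_vy$ with $r\times r$ matrices $A_a$. We use three classical facts \cite{Paz,BR,Sch}.
\begin{itemize}
\item[(R1)] Two representations of dimension at most $d$ that agree on all strings of length at most $2d-1$ agree everywhere.
\item[(R2)] Two representations of minimal dimension of the same function differ by a change of basis. The minimal dimension is the rank of the Hankel matrix $[x'A_vA_wy]_{v,w}$.
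\item[(R3)] If this rank is at most $d$, a minimal representation is obtained from the values on strings of length at most $2d-1$ by Gaussian elimination.
\end{itemize}

If $n\ge2d-1$, a routine may therefore \emph{preprocess} its input in polynomial time. It computes a rational candidate $(x,(A_a),y)$ by (R3), and rejects unless the candidate has dimension at most $d$ and reproduces $p(v)$ for all $|v|\le n$. After that, by (R1), three statements on $\Theta\in\cH_d$ are equivalent: it yields $\Prob$; it yields the marginal of $\Prob$ on $\Sigma^{2d-1}$; it represents the same function as the candidate.

\subsection{Hidden Markov Processes}

For $\Theta\in\cH_d$ let
\[
L_h=\spann\{T_v'\pi:|v|\le h\},\qquad R_h=\spann\{T_w\one:|w|\le h\}.
\]
Each chain increases strictly until it becomes stationary. Let $L=L_{d-1}$ and $R=R_{d-1}$ be the limits, and put
\[
W=L^\perp,\qquad U=(MR)^\perp.
\]
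Both $W$ and $R$ are invariant under all $T_a$, and $M=\sum_aT_a$. Hence
\begin{equation}\label{e.inv}
MW\subset W,\quad \one\notin W,\qquad MU^\perp\subset U^\perp,\quad\one\in U^\perp.
\end{equation}

\begin{Def}
A subspace $X\subset\R^d$ is \emph{free} if $\sum_{a\le b}O_aO_bx_{ab}=0$ with all $x_{ab}\in X$ forces all $x_{ab}=0$. We call $\Theta$ \emph{$h$-regular} if $L=L_h$, $R=R_h$, the spaces $W$ and $U$ are free, and, in case $k=2$, $W=U=0$.
\end{Def}

Freeness says that the substitution $t_a\mapsto O_a$ is injective on quadratic forms in $t_1,\dots,t_k$ with coefficients in $X$. Since $\sum_aO_a=I$, multiplication by $\sum_at_a$ shows that it is also injective on linear forms:
\begin{equation}\label{e.f1}
\textstyle\sum_aO_ax_a=0\text{ with all }x_a\in X\quad\Longrightarrow\quad\text{all }x_a=0.
\end{equation}
Applying \eqref{e.f1} to $O_a(O_bx)-O_b(O_ax)=0$ gives
\begin{equation}\label{e.f2}
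O_ax\in X\text{ for all }a\quad\Longrightarrow\quad x=0.
\end{equation}

\section{Dimension}\label{s.dim}

For $c\ge1$ put
\[
\sigma=3c+2k,\qquad h=\lceil\log_kd\rceil+\sigma.
\]
The hypotheses of Theorem~\ref{t.upper}(b)--(d) read $d\ge k^2\sigma$ and $n\ge2h+1$. They imply $h\le d-1$.

\begin{Lem}\label{l.dim}
Let $d\ge k^2\sigma$. There is a variety $\cN_{d,c}\subset\cH_d$ of codimension greater than $c$, cut out by polynomials of degree $2^{d^{O(1)}}$, such that for all $\Theta\notin\cN_{d,c}$:
\begin{itemize}
\item[(i)] $O_1$ has at least $d-c$ different eigenvalues;
\item[(ii)] $L=L_h$, $R=R_h$ and $\dim W,\dim U\le\sigma$;
\item[(iii)] $W$ and $U$ are free, and both are zero if $\det M\ne0$.
\end{itemize}
In particular, such a $\Theta$ is $h$-regular if $k\ge3$ or $\det M\ne0$.
\end{Lem}

\begin{proof}
We work over $\C$, with $\perp$ referring to the standard bilinear form, and discard finitely many constructible sets of codimension greater than $c$.

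\emph{Step 1: ranks.} Discard the set where (i) fails. Next, $M$ has the same corank as the map it induces on $\C^d/\C\one$. This map is an arbitrary $(d-1)\times(d-1)$ matrix depending affinely on $M$, so the set where the corank exceeds $c$ has codimension $(c+1)^2$. Discard it. Finally, discard the set where $\sum_a\alpha_aO_a$ has corank at least $c+k$ for some $\alpha\ne0$. For fixed $\alpha$ this imposes a nontrivial condition on each of $c+k$ rows of $E$, and $\alpha$ varies in a projective space of dimension $k-1$. So this set, too, has codimension greater than $c$.

For the remaining $E$, and any subspace $X$ of codimension at least $2c+2k$, taking the union over $\alpha$ gives
\begin{equation}\label{e.dep}
\dim\{y: O_1y,\dots,O_ky\text{ are dependent modulo }X\}\le\dim X+(c+k-1)+(k-1)\le d-c-2.
\end{equation}

\emph{Step 2: growth of the chains.} Fix such an $E$. We consider two pairs of sequences $(x_i),(y_j)$, each with $x_{k(j-1)+a}=O_ay_j$ for $a\in\Sigma$.
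\begin{itemize}
\item Left: $y_1=\pi$, and $y_j=M'x_{j-1}$ for $j\ge2$.
\item Right: $y_1=\one$, and $y_j=Mx_j$ for $j\ge2$. Here we replace $x_1$ by $\one$, which does not change the span of $x_1,\dots,x_k$.
\end{itemize}
Let $j_0$ be maximal with $k(j_0-1)\le d-2c-2k$. For $j\le j_0$ and either pair, consider the set of $(M,\pi)$ for which $x_1,\dots,x_{k(j-1)}$ are independent and $x_1,\dots,x_{kj}$ are not. Map it to $(y_1,\dots,y_j)$.

On the left, each $y_i$ lies in an affine hyperplane determined by its predecessors, because $\one'y_1=1$ and $\one'y_i=\one'x_{i-1}$. So the tuples range over a variety of dimension $j(d-1)$. A tuple in the image prescribes $\pi$ and the values of $M'$ on $j-1$ independent vectors, so its fiber has codimension $j(d-1)$. On the right, the tuples range over a space of dimension $(j-1)d$. A tuple in the image prescribes $M$ on $x_2,\dots,x_j$, which are independent modulo $\one$, so its fiber has codimension $(j-1)d$. In both cases \eqref{e.dep}, applied to $y_j$, confines the image to codimension greater than $c$. Hence the set has codimension greater than $c$, and we discard it.

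Now $x_1,\dots,x_{kj_0}$ are independent on both sides, and $d-2c-2k<kj_0<d$. By induction on $\ell$, we have $x_i\in R_\ell$ on the right and $y_i\in L_\ell$ on the left whenever $i\le k^\ell$. Take $\ell=\lceil\log_kd\rceil$. Since $M$ has corank at most $c$, the spaces $R_\ell$, $MR_\ell$ and $L_\ell$ all have codimension less than $\sigma$. Both chains become stationary within $\sigma$ further steps. This proves (ii).

\emph{Step 3: freeness.} Let $1\le i\le\sigma$, and let $X$ range over the $i$-dimensional subspaces of $\C^d$, or over those of $\one^\perp$. Let $\xi_1,\dots,\xi_d$ be the rows of a basis matrix of $X$, and $e_1,\dots,e_d$ those of $E$. If $X$ is not free, there is a nonzero vector $g$ of $i$ quadratic forms with $\xi_s\,g(e_s)=0$ for all $s$.

A nonzero form does not vanish identically on the hyperplane of vectors with sum one. So for fixed $g$, the equations with $s<d$ are nontrivial and involve disjoint sets of unconstrained coordinates. Letting $g$ vary, we see that the non-free pairs $(X,E)$ have codimension at least
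\[
d-1-\sigma k(k+1)/2\ \ge\ \sigma-1\ >\ c.
\]
If $\one\notin X$, then $MX\subset X$ imposes $i(d-i)$ independent affine conditions on $M$. If $X\subset\one^\perp$, then $MX^\perp\subset X^\perp$ imposes $i(d-1-i)$. These numbers are the dimensions of the respective Grassmannians. By \eqref{e.inv}, the remaining $\Theta$ for which $W$ or $U$ is not free therefore lie in a set of codimension greater than $c$. Discard it.

If $M$ is invertible, then $MW=W$ and $MR=R$. So $W$, $R$ and $U=R^\perp$ are invariant under all $O_a$, and \eqref{e.f2} gives $W=U=0$.

\emph{Step 4: degree.} We have discarded $2^{d^{O(1)}}$ projections of sets, each given by $d^{O(1)}$ equations of degree $d^{O(1)}$ in $d^{O(1)}$ unknowns. (Independence is expressed by the existence of a left inverse.) By B\'ezout's inequality, the Zariski closure of their union has degree $2^{d^{O(1)}}$. A variety is cut out by polynomials of degree at most its own degree \cite{Heintz}. Let $\cN_{d,c}$ be the set of real points of this closure.
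\end{proof}

\section{Reconstruction}\label{s.rec}

\subsection{Prolongation}

For a subspace $X$ write $X^+=\sum_aO_aX$. The next lemma is an instance of the exactness of the Koszul complex. It is where a third letter matters.

\begin{Lem}\label{l.kos}
Let $X$ be free, with $X=0$ if $k=2$. Let $g_1,\dots,g_k\in\R^d$ and $\gamma_{ab}=O_ag_b-O_bg_a$.
\begin{itemize}
\item[(i)] If all $\gamma_{ab}\in X$, there is $g$ with $g_a=O_ag$ for all $a$.
\item[(ii)] If all $\gamma_{ab}\in X^+$, there is $g$ with $g_a-O_ag\in X$ for all $a$.
\end{itemize}
\end{Lem}

\begin{proof}
If all $\gamma_{ab}$ vanish, then $g=\sum_bg_b$ satisfies $O_ag=\sum_bO_bg_a=g_a$. This settles $k=2$. For $k\ge3$ and distinct letters $a,b,l$ we have
\[
O_a\gamma_{bl}+O_b\gamma_{la}+O_l\gamma_{ab}=0.
\]
In case (i), all $\gamma_{ab}$ vanish by \eqref{e.f1}.

In case (ii), $\gamma_{ab}$ is the value of a unique linear form $\Gamma_{ab}$ with coefficients in $X$. Freeness gives $t_a\Gamma_{bl}+t_b\Gamma_{la}+t_l\Gamma_{ab}=0$. Setting $t_a=t_b=0$ shows that $\Gamma_{ab}$ involves only $t_a$ and $t_b$. By antisymmetry we may write $\Gamma_{ab}=t_au_b^{(a)}-t_bu_a^{(b)}$. The coefficient of $t_at_b$ in the identity gives $u_l^{(a)}=u_l^{(b)}$, so $u_l:=u_l^{(a)}\in X$ does not depend on $a\ne l$. Now apply the first sentence of the proof to the vectors $g_a-u_a$.
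\end{proof}

\begin{Def}
Let $(D_a)_{a\in\Sigma}$ be matrices of equal format. Choose a basis of the space of tuples $(z_a)_{a\in\Sigma}$ with $D_az_b=D_bz_a$ for all $a,b$. Let the columns of $Z_a$ be the $a$-components of the basis vectors. We call $(Z_a)$ a \emph{prolongation} of $(D_a)$.
\end{Def}

\subsection{The Hankel Matrix}

\begin{Thm}\label{t.rec}
Let $\Theta\in\cH_d$ be $h$-regular, $n\ge2h+1$ and $\Prob=\f_{n,d}(\Theta)$. By solving linear systems one obtains from $\Prob$ a tuple $(x,(\hat O_a),\hat M,y)$ with the following property. For every $\tilde\Theta\in\cH_d$ with $\f_{n,d}(\tilde\Theta)=\Prob$ there is an invertible $G$ such that
\begin{equation}\label{e.sim}
x'=\tilde\pi'G^{-1},\qquad\hat O_a=G\tilde O_aG^{-1},\qquad\hat M=G\tilde MG^{-1},\qquad y=G\one.
\end{equation}
For rational $\Prob$, the tuple is rational and is computed in polynomial time.
\end{Thm}

\begin{proof}
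We first treat $\tilde\Theta=\Theta$. Let $F$ have the rows $\pi'T_v$, $|v|\le h$, and let $b_w=MT_w\one$ for $|w|\le h$. Then $\ker F=W$, the $b_w$ span $U^\perp$, and
\begin{equation}\label{e.data}
FO_ab_w=\big(p(vaw)\big)_{|v|\le h}.
\end{equation}
By \eqref{e.f2}, the map $z\mapsto(FO_az)_a$ is injective. Select strings $w$ for which the right-hand sides of \eqref{e.data}, stacked over $a$, form a maximal independent set. The corresponding $b_w$ are then the columns of a basis matrix $B$ of $U^\perp$. We know the matrices $C_a=FO_aB$, and we prolong three times.

\emph{First prolongation.} Let $(Z_a)$ prolong $(C_a)$. By Lemma~\ref{l.kos}(i) for $W$, the solutions $(z_a)$ are exactly the tuples with $Bz_a=O_ag$ for some $g$. The vectors $g$ that occur form the space $(U^+)^\perp$, which has dimension $d-k\dim U$ by \eqref{e.f1}. Hence $BZ_a=O_aN$ for a basis matrix $N$ of $(U^+)^\perp$.

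\emph{Second prolongation.} Let $(Y_a)$ prolong $(Z_a')$. As $B'$ is surjective, we can write the unknowns as $B'g_a$. The equations say that $O_ag_b-O_bg_a\in\ker N'=U^+$. Since $\ker B'=U$, Lemma~\ref{l.kos}(ii) shows that the solutions are the tuples $(B'O_ag)_a$ with $g\in\R^d$. By \eqref{e.f2}, such a tuple determines $g$. Hence $Y_a=B'O_aG'$ for an invertible $d\times d$ matrix $G$.

\emph{Third prolongation.} Let $(X_a)$ prolong $(Y_a)$. By Lemma~\ref{l.kos}(i) for $U$, the solutions are the tuples $(z_a)$ with $G'z_a=O_ag$, $g\in\R^d$. Hence $G'X_a=O_aS$ for an invertible $S$. We have thus computed
\begin{equation}\label{e.OB}
\hat O_a:=\Big(X_a\big(\textstyle\sum_bX_b\big)^{-1}\Big)'=GO_aG^{-1},\qquad\hat B:=\big(\textstyle\sum_aY_a\big)'=GB.
\end{equation}

\emph{The other parameters.} By \eqref{e.f2} for $U$, the columns of the matrices $O_aB$ span $\R^d$. In particular $R_h=R=\R^d$. Therefore each of the following linear systems has exactly one solution:
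\begin{itemize}
\item $\hat F\hat O_a\hat B=C_a$ for all $a$, with solution $\hat F=FG^{-1}$;
\item $\hat F\hat O_a\hat b_w=(p(vaw))_v$ for all $a$, with solution $\hat b_w=Gb_w$ (for each $|w|\le h$);
\item $\hat M\hat b_\epsilon=\hat b_\epsilon$ and $\hat M\hat O_a\hat b_w=\hat b_{aw}$ for all $a$ and $|w|<h$, with solution $\hat M=GMG^{-1}$.
\end{itemize}
Let $x'$ be the $\epsilon$-row of $\hat F$, and let $y=\hat b_\epsilon$. This gives \eqref{e.sim} for $\Theta$, after a bounded number of rounds of Gaussian elimination.

\emph{Other parametrizations.} Now let $\tilde\Theta$ be any parametrization of $\Prob$. Define $\tilde F,\tilde b_w,\tilde B$ with the same strings. They satisfy \eqref{e.data}, so $\tilde B$ has independent columns, and $\tilde U:=\ker\tilde B'$ has the dimension of $U$.

The equations $\tilde Bz_a=\tilde O_ag$ embed $(\tilde U^+)^\perp$ into the solution space of the first prolongation. The former has dimension at least $d-k\dim U$, and the latter has exactly this dimension. So the embedding is onto, and $\tilde U$ satisfies \eqref{e.f1} and hence \eqref{e.f2} with respect to the $\tilde O_a$.

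In the second and third prolongations, the tuples displayed above, formed with $\tilde\Theta$, are then solutions and make up a space of dimension $d$. As both solution spaces have dimension $d$, there are no others. So \eqref{e.OB} holds for $\tilde\Theta$ with some invertible matrix $\tilde G$. Uniqueness in the three linear systems gives the rest of \eqref{e.sim}.
\end{proof}

\section{Algorithms}\label{s.alg}

We rely on the following result \cite[Th.~13.22]{BPR}.

\begin{Thm}[Sampling]\label{t.bpr}
Given $s$ polynomials of degree at most $D\ge2$ in $m$ unknowns, with integer coefficients of bit length at most $b$, one can compute in time $(sD)^{O(m)}b^{O(1)}$ a finite subset of $\R^m$ that meets every connected component of every realizable sign condition, together with the signs at its points. Each point is given by rational functions of a real algebraic number of degree $D^{O(m)}$.
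\end{Thm}

\subsection{All Inputs}

\begin{proof}[Proof of Theorem~\ref{t.upper}(a)]
Preprocess the input, and let $(x,(A_a),y)$ be the candidate, of dimension $r\le d$. A parametrization $\Theta$ represents the same function if and only if some subspace of $\R^{d+r}$ contains $\binom{\one}{y}$, is invariant under all $T_a\oplus A_a$, and is annihilated by $(\pi',-x')$. As in \cite{KW}, this says that there are square matrices $Q,Q_a$ of order $d+r$ and a vector $g$ with
\[
Qg=\tbinom{\one}{y},\qquad(O_aM\oplus A_a)Q=QQ_a,\qquad(\pi',-x')Q=0.
\]
Write each entry of $\Theta$ as a square, add the sum conditions defining $\cH_d$, and take the sum of the squares of all equations. This is a single polynomial of bounded degree in $O(d^2)$ unknowns, to which we apply Theorem~\ref{t.bpr}.
\end{proof}

\subsection{Regular Parametrizations}

\begin{Alg}\label{alg}
{\sc Identify}$(\Prob,d,c)$. Reject whenever a step cannot be carried out or a check fails.
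\begin{enumerate}
\item Compute a $d$-dimensional tuple $(x,(\hat O_a),\hat M,y)$ as in Theorem~\ref{t.rec}, with $h$ as in section~\ref{s.dim}.
\item Check that the $\hat O_a$ commute and sum to $I$, that $\hat My=y$, and that $(x,(\hat O_a\hat M),y)$ reproduces $p(v)$ for $|v|\le n$.
\item Check that $\hat O_1$ is diagonalizable over $\R$, and that the sum $V_0$ of its multiple eigenspaces has dimension $m\le2c$.
\item Search for an invertible $G$ with $G\one=y$ such that all $G^{-1}\hat O_aG$ are diagonal and $G^{-1}\hat MG$, $G^{-1}\hat O_aG$, $G'x$ are non-negative. Return these parameters.
\end{enumerate}
\end{Alg}

\begin{Lem}\label{l.search}
Step 4 can be performed with overhead $d^{O(c^2)}$.
\end{Lem}

\begin{proof}
Let $\chi$ be the monic polynomial whose roots are the simple eigenvalues of $\hat O_1$. The polynomial $\chi$, the space $V_0$ and its complement $\ker\chi(\hat O_1)$ are rational. For each root $\lambda$, one column of $G$ is forced to be the component of $y$ in the $\lambda$-eigenspace. We reject if this component is zero. That column and the corresponding row of $G^{-1}$ are vectors of rational polynomials in $\lambda$. They are found in polynomial time by elimination modulo the irreducible factors of $\chi$ and Chinese remaindering.

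The other columns of $G$ form a basis of $V_0$. We take as unknowns $\xi$ the $2m^2$ entries of its coordinate matrix and of the inverse of that matrix. A requirement in step 4 that involves two roots of $\chi$ does not involve $\xi$, and we test it directly. The others are sign conditions on $d^{O(1)}$ rational polynomials $\gamma(\xi)$ or $\gamma(\xi,\lambda)$, of bounded degree in $\xi$.

Replace each $\gamma(\xi,\lambda)$ by the coefficients in $t$ of
\[
\prod_{\chi(\lambda)=0}\big(t-\gamma(\xi,\lambda)\big),
\]
which are rational polynomials in $\xi$ of degree $O(d)$. On a connected set where these coefficients have constant signs, the number of roots $\lambda$ with $\gamma(\xi,\lambda)=0$ is constant. By continuity, each $\gamma(\cdot,\lambda)$ then has constant sign there. So if a solution exists, Theorem~\ref{t.bpr} produces one among $d^{O(c^2)}$ sample points. Testing a point takes sign evaluations that involve two algebraic numbers at a time, each of degree $d^{O(c^2)}$. The same is true for computing each entry of the output.
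\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.upper}(b), (d) and the first part of (c)]
By steps 2 and 4, whatever Algorithm~\ref{alg} returns is a stochastic parametrization of $\Prob$. Let $\Prob=\f_{n,d}(\Theta)$ with $\Theta\in\cH_{d,+}\setminus\cN_{d,c}$, and with $\det M\ne0$ if $k=2$. By Lemma~\ref{l.dim}, $\Theta$ is $h$-regular, so steps 1 and 2 succeed. Step 3 succeeds by Lemma~\ref{l.dim}(i). The matrix $G$ of \eqref{e.sim} shows that step 4 has a solution, and Lemma~\ref{l.search} bounds the overhead.

For (d), let $\tilde\Theta$ yield the same table as $\Theta$. By Theorem~\ref{t.rec}, the two differ by a change of basis $S$ with $O_aS=S\tilde O_a$ and $S\one=\one$. Without aliased states, the common eigenspaces of the $O_a$ are the coordinate axes. So $S$ is a permutation matrix.
\end{proof}

\subsection{Binary-Valued Processes}

\begin{proof}[Proof of the second part of Theorem~\ref{t.upper}(c)]
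After preprocessing if necessary, we may assume $2h+1\le n\le2d-1$. Suppose that $\Prob=\f_{n,d}(\Theta)$ with $\Theta\in\cH_{d,+}\setminus\cN_{d,c}$, and write $O=O_1$.

The matrix $[\sum_ap(vaw)]_{|v|,|w|\le h}$ has entries $\pi'T_vMT_w\one$. By Lemma~\ref{l.dim}(ii), its rank $\rho$ is at least $d-2\sigma$. Choose an invertible $\rho\times\rho$ submatrix $K$. Let $F$ consist of the corresponding rows $\pi'T_v$, and $G$ of the corresponding columns $T_w\one$. From $\Prob$ we know
\[
K=FMG,\qquad H=FG,\qquad A=(FOMG)K^{-1}.
\]
As $(FO-AF)MG=0$, the matrix $FO-AF$ has rank at most $d-\rho$. So it equals $YZ$ for some $Y\in\R^{\rho\times2\sigma}$ and $Z\in\R^{2\sigma\times d}$. Take the $O(cd)$ entries of $O,\pi,Y,Z$ as unknowns. Then $F$, $G$ and $M$, in this order, solve the linear systems
\begin{equation}\label{e.layers}
FO-AF=YZ,\qquad FG=H,\qquad FMG=K.
\end{equation}

At the true values, the last two systems have kernels of dimensions $\rho(d-\rho)$ and $d^2-\rho^2$. The first acts on column $s$ of $F$ by $e_{s1}I-A$. By Lemma~\ref{l.dim}(i), for every $\lambda$ the matrix $(A-\lambda I)K=F(O-\lambda I)MG$ has rank at least $d-(c+1)-2(d-\rho)$. So $A-\lambda I$ has corank at most $c+1+2\sigma$. All three kernels therefore have dimension $O(cd)$.

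Consider a real linear system $\mathcal Az=b$ whose kernel has dimension $j$. There is a coordinate projection $\Pi$ of rank $j$ that is injective on the kernel. Every solution then satisfies
\[
z=(\mathcal A'\mathcal A+\Pi)^{-1}(\mathcal A'b+\Pi z).
\]
Try all $d^{O(cd)}$ choices of such projections for the three systems \eqref{e.layers}, and add the projected coordinates to the unknowns. For each choice, three applications of Cramer's rule express a candidate $M$ by rational functions of degree $d^{O(1)}$ in $O(cd)$ unknowns.

Require that the denominators be nonzero, that the candidate parametrization be stochastic, and that $\sum_{v\in\Sigma^n}(\pi'T_v\one-p(v))^2=0$. These are sign conditions on $d^{O(1)}$ polynomials of degree $d^{O(1)}$. They can be written down, and solved by Theorem~\ref{t.bpr}, with overhead $d^{O(cd)}$. For any input, a solution is a stochastic parametrization of $\Prob$. Under our assumption on $\Prob$, the right choice of projections has the solution $\Theta$.
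\end{proof}

\section{Lower Bounds}\label{s.low}

In this section $n=2d-1$ and $d$ is large. A \emph{list problem} consists of lists of $K$ non-negative integers each and a target $\zeta\ge0$. It is \emph{solvable} if one can pick an entry from each list so that the sum is $\zeta$. All integers have bit length $d^{O(1)}$.

\begin{Prop}\label{p.alias}
There is $\gamma=\gamma(k)>0$ with the following property. Let $c=c(d)\le d$ be polynomial-time computable and tend to infinity. A routine of codimension $c$ and overhead $\tau$ yields a bounded-error algorithm, of running time $\tau(d)2^{O(d)}$, for list problems with $\lfloor\gamma c\rfloor^2$ lists of $\lfloor2d/c\rfloor$ entries. The constant in $O(d)$ depends only on the routine and its degree bound.
\end{Prop}

\begin{Prop}\label{p.sing}
Let $k=2$ and $d=5m+1$. A routine with overhead $\tau$ and admissible exceptional varieties that do not contain $\{\det M=0\}$ yields a bounded-error algorithm, of running time $\tau(d)2^{O(d)}$, for list problems with $m$ lists of $m$ entries.
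\end{Prop}

\begin{proof}[Proof of Theorem~\ref{t.lower}]
By the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT, rETH implies that Subset Sum with $\nu$ items of bit length $O(\nu)$ has no bounded-error algorithm of running time $O(2^{\beta\nu})$, for some $\beta>0$. By grouping the items and listing the subset sums of each group, $N$ lists of $K$ entries encode $N\lfloor\log_2K\rfloor$ items. Given $\nu$, take the least $d$ with enough room and pad with zeros.

Proposition~\ref{p.alias} accommodates $\Omega(c^2\log(2d/c))$ items. The choice $c=d$ gives (a), and $c=\lceil d^\alpha\rceil$ gives the second claim of (b). For the first claim take $c$ of size $C\sqrt{d/\log d}$. Then $\Omega(C^2d)$ items are handled in time $2^{O(d)}$, with both constants independent of $C$. This is impossible for large $C$. Proposition~\ref{p.sing} accommodates $\Omega(d\log d)$ items, which gives (c).
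\end{proof}

\paragraph{Conventions.}
A quantity is \emph{moderate} if its absolute value is at most $2^{d^{O(1)}}$, and \emph{negligible} if it is at most $2^{-d^{\omega(1)}}$, uniformly over the instances. For matrices and polynomials this refers to all entries or coefficients. The signs $\approx$ and $\gtrsim$ allow negligible errors.

Let $\delta=2^{-2^d}$. To \emph{perturb} some coordinates is to add to each an independent uniform element of an equally spaced grid of $2^{2^{C_0d}}$ points in $[0,\delta^2]$. For a large constant $C_0$, a given nonzero polynomial of degree $2^{2^{O(d)}}$ vanishes at the result with probability $o(1)$, by the Schwartz--Zippel lemma \cite{Schwartz}.

Both reductions construct a perturbed $d$-dimensional representation and tabulate it on $\Sigma^{2d-1}$ in time $2^{O(d)}$. The table $\Prob$ sums to one. We answer `no' if it has a negative entry, and otherwise we answer `yes' exactly if the routine returns a parametrization. Writing $\cN_d$ for the exceptional variety, it suffices to show that with probability $1-o(1)$,
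\begin{itemize}
\item[(Y)] if the instance is solvable, then $\Prob\in\f_{n,d}(\cH_{d,+}\setminus\cN_d)$;
\item[(N)] if $\Prob\in\f_{n,d}(\cH_{d,+})$, then the instance is solvable.
\end{itemize}

\subsection{Aliased States}

\begin{proof}[Proof of Proposition~\ref{p.alias}]
Let $q=\lfloor\gamma c\rfloor$ and $K=\lfloor2d/c\rfloor$. Let the entries be $\zeta_{ijl}$, where $i,j\le q$ and $l\le K$.

\emph{Step 1: polygons.} Put $\Omega=20(1+\zeta+\sum\zeta_{ijl})$ and $\alpha_{ijl}=l+\zeta_{ijl}/\Omega\in[l,l+\frac1{20}]$. The instance is solvable if and only if, for some integer $N\in[q^2,q^2K]$, there are indices $l(i,j)$ with
\begin{equation}\label{e.sum}
\textstyle\sum_{i,j}\alpha_{ij\,l(i,j)}=N+\zeta/\Omega.
\end{equation}
We run the reduction once for each $N$ and prove (Y) and (N) for \eqref{e.sum}. Here (N) will hold with certainty.

Dropping $i,j$ from the $\alpha$'s, let $Q_{ij}$ be the set of $(a,b)\in\R^2$ with
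\[
\alpha_1\le a\le\alpha_K,\qquad b\ge\alpha_l^2+(2l\pm\tfrac34)(a-\alpha_l)\quad\text{for all $l$ and both signs}.
\]
It contains all points $(\alpha_l,\alpha_l^2)$. Indeed, the chords from such a point to later ones have slope at least $2l+1$, and those to earlier ones have slope at most $2l-\frac9{10}$. Conversely, let $(a,b)\in Q_{ij}$, and let $u\le\frac{21}{40}$ be the distance from $a$ to the nearest $\alpha_l$. Then
\begin{equation}\label{e.par}
b-a^2\ge u\,(\tfrac34-\tfrac1{10}-u)\ge u/8.
\end{equation}
The normals of the inequalities defining $Q_{ij}$ do not depend on $i,j$.

\emph{Step 2: a matrix inequality.} Consider matrices $Y$ of order $4q+1$ whose row $i$ and column $i$, for $i\le q$, consist of $q$ zeros followed by
\[
(a_{i1},b_{i1},1,\dots,a_{iq},b_{iq},1,u_i)\quad\text{and}\quad(-2\bar a_{i1},1,\bar b_{i1},\dots,-2\bar a_{iq},1,\bar b_{iq},0),
\]
respectively, and whose other entries vanish. Require
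\[
(a_{ij},b_{ij}),(\bar a_{ij},\bar b_{ij})\in Q_{ij},\quad u_i=\textstyle\sum_ja_{ij},\quad\sum_iu_i=N+\zeta/\Omega,\quad(Y^2)_{ii}\le0\ \ (i\le q).
\]
We have
\[
(Y^2)_{ii}=\textstyle\sum_j\big[(b_{ij}-a_{ij}^2)+(\bar b_{ij}-\bar a_{ij}^2)+(a_{ij}-\bar a_{ij})^2\big].
\]
So a solution of \eqref{e.sum} gives such a $Y$. Conversely, let a moderate $Y$ meet all requirements up to negligible errors. By \eqref{e.par}, each $a_{ij}$ is negligibly close to some $\alpha_{ijl}$. Then \eqref{e.sum} holds up to a negligible error. It holds exactly, since both sides are multiples of $1/\Omega$.

Each linear requirement concerns a single row or a single column of $Y$, and only $O(qK)$ different normals occur. Put $m=4q+2$. Rescale $Y$ by a moderate factor so that the solutions coming from \eqref{e.sum} have entries of absolute value at most $m^{-2}$. Append a row and a column to obtain an $m\times m$ matrix $X$ with zero row and column sums.

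These zero sums are equivalent to $X\one\le0$ together with $\one'X\ge0$. Given them, we may add multiples of $\one$ to all other normals to make them non-negative. With $C=\diag(1,\dots,1,0)$, the requirements thus take the form
\begin{equation}\label{e.ric}
XD\le B_1,\qquad AX\ge B_2,\qquad XCX\le B_3.
\end{equation}
Here $D\ge0$ has $\ell=O(qK)$ columns and $A\ge0$ has $\ell$ rows. Unused entries of the $B_i$ are chosen so as to impose nothing when all $|X_{ij}|\le1$. To summarize: if \eqref{e.sum} is solvable, then \eqref{e.ric} has a solution with all $|X_{ij}|\le1$. If a moderate $X$ satisfies \eqref{e.ric} up to negligible errors, then \eqref{e.sum} is solvable.

\emph{Step 3: the process.} Let $J$ be the $m\times m$ all-ones matrix, and put
\[
S_X=\begin{pmatrix}I&X\\0&I\end{pmatrix},\quad
N_{11}=\begin{pmatrix}J&B_3\\C&J\end{pmatrix},\quad
N_{12}=\begin{pmatrix}I&J&B_1\\0&I&D\end{pmatrix},\quad
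N_{21}=\begin{pmatrix}I&J\\0&I\\A&-B_2\end{pmatrix}.
\]
Then
\begin{equation}\label{e.blocks}
\begin{gathered}
S_X^{-1}N_{12}=\begin{pmatrix}I&J-X&B_1-XD\\0&I&D\end{pmatrix},\qquad
N_{21}S_X=\begin{pmatrix}I&J+X\\0&I\\A&AX-B_2\end{pmatrix},\\
S_X^{-1}N_{11}S_X=\begin{pmatrix}J-XC&B_3-XCX+JX-XJ\\C&J+CX\end{pmatrix}.
\end{gathered}
\end{equation}
Choose $\gamma$ so small that $4m+\ell<d$ and $(k-1)(2m-1)<c$. On the first $d-1$ states let
\[
M=\tfrac12I+\varepsilon\begin{pmatrix}N_{11}&N_{12}&0\\N_{21}&0&0\\0&0&0\end{pmatrix}.
\]
Let the last row of $M$ be $(0,\dots,0,1)$, and let the last column complete the row sums to one. Take $\varepsilon>0$ with moderate reciprocal, so small that $\varepsilon$ times any entry in \eqref{e.blocks} has absolute value at most $1/(4d)$ whenever all $|X_{ij}|\le1$. Then $M$ has a moderate inverse.

Let $\pi=\one/d$. Choose a positive $E$, with denominators $d^{O(1)}$, whose first $2m$ rows are equal and whose first column has no other repetitions. The parametrizations whose first $2m$ states are aliased form an affine subspace $\mathcal Z\subset\cH_d$ of codimension $(k-1)(2m-1)<c$. Replace $M$ by $(1-\delta)M+\delta\one\one'/d$, and perturb the free coordinates of $\mathcal Z$. Call the result $\Theta$, and let $\Prob=\f_{n,d}(\Theta)$.

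\emph{Step 4: proof of (Y).} Let $X$ solve \eqref{e.ric} with all $|X_{ij}|\le1$. The matrix $S=S_X\oplus I$ satisfies $S\one=\one$ and $\one'S=\one'$. So $(M,E,\pi)\mapsto(S^{-1}MS,E,S'\pi)$ is an affine automorphism of $\mathcal Z$ that preserves $\f_{n,d}$. By \eqref{e.blocks}, before the perturbation all entries of the image are at least $\delta/d$. The perturbation changes them by a moderate multiple of $\delta^2$, so they stay positive. Since $\mathcal Z\not\subset\cN_d$, the image of $\Theta$ avoids $\cN_d$ with probability $1-o(1)$.

\emph{Step 5: proof of (N).} The perturbed $M$ is invertible. So $L$ and $R$ are invariant under $O_1$ and its spectral projections. As $\pi$ and $\one$ are positive, both spaces contain the unit vectors of all states after the first $2m$. The perturbed blocks $N_{12}$ and $N_{21}$ have rank $2m$, so $L=R=\R^d$. Thus $\Theta$ is $(d-1)$-regular.

By Theorem~\ref{t.rec}, a stochastic parametrization of $\Prob$ arises from $\Theta$ by a change of basis that fixes $\one$. After renumbering its states, this change of basis commutes with $O_1$, so it has the form $S_0\oplus I$. The new transition probabilities lie in $[0,1]$, and the perturbed $N_{12}$ and $N_{21}$ each contain a block $\approx S_J$. Hence $S_0$ and $S_0^{-1}$ are moderate. It follows that
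\begin{equation}\label{e.approx}
N_{21}S_0\gtrsim0,\qquad S_0^{-1}N_{12}\gtrsim0,\qquad S_0^{-1}N_{11}S_0\gtrsim0\ \text{ off the diagonal}.
\end{equation}

In particular $G=S_JS_0\gtrsim0$ and $H=S_0^{-1}S_J\gtrsim0$, and $GH=S_{2J}$. The determinants of $G$ and $H$ have moderate reciprocals. By the Leibniz formula we can renumber the aliased states so that every $1/G_{ii}$ is moderate. Then $G_{ii}>0$.

At a position $(i,j)$ where $S_{2J}$ vanishes, the products $G_{il}H_{lj}\gtrsim0$ sum to zero, so all of them are negligible. Taking $l=i$ gives $H_{ij}\approx0$. So $H$ is upper triangular up to negligible errors, and every $1/H_{jj}$ is moderate. Taking $l=j$ now gives $G_{ij}\approx0$.

Therefore $S_0=S_{-J}G\approx S_X\Delta$, where $X$ is moderate and $\Delta$ is a positive diagonal matrix with $\Delta^{\pm1}$ moderate. So \eqref{e.approx} holds with $S_X$ in place of $S_0$. By \eqref{e.blocks}, the first two inequalities of \eqref{e.ric} hold up to negligible errors. They give $XJ\approx JX\approx0$, and then the third follows as well. By step 2, \eqref{e.sum} is solvable.
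\end{proof}

\subsection{Singular Transition Matrices}

For $k=2$ and generic singular $M$, the emission probabilities can be moved without changing the process. This reflects Kronecker's normal form for singular pencils, which we express through polynomials.

Let $V$ and $V_-$ be the spaces of real polynomials in $x$ of degree at most $d-1$ and $d-2$. A \emph{triple} $(u,\Lambda,\varphi)$ consists of
\begin{itemize}
\item a polynomial $u\in V_-$ with $u(0)=1$,
\item a linear map $\Lambda:V\to V_-$ with $\Lambda u=u$,
\item a linear form $\varphi$ on $V$ with $\varphi(u)=1$.
\end{itemize}
Triples form an affine space of dimension $d^2-2$. Its coordinates are the other coefficients of $u$, together with the coefficients of $\Lambda x^j$ and the values $\varphi(x^j)$ for $1\le j<d$. A triple represents the function $v\mapsto\varphi(A_vu)$, where $A_1f=x\,\Lambda f$ and $A_2f=(1-x)\Lambda f$.

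For distinct \emph{nodes} $z=(z_1,\dots,z_d)$ with $u(z_s)\ne0$, let $\Psi f=(f(z_s)/u(z_s))_s$. Define $\Theta(z)\in\cH_d$ by
\[
M=\Psi\Lambda\Psi^{-1},\qquad O_1=\diag(z),\qquad\pi'=\varphi\Psi^{-1}.
\]
It represents the same function as the triple, and $\det M=0$.

Call a triple \emph{nondegenerate} if $\im\Lambda=V_-$ and $\det[\varphi(A_1^{i+j}u)]_{0\le i,j<d}\ne0$. An example is $u=1$ and $\varphi(f)=f(1)$, with $\Lambda$ deleting the term of degree $d-1$. So all triples outside the zero set of a nonzero polynomial of degree $d^{O(1)}$ are nondegenerate.

\begin{Lem}\label{l.nodes}
For a nondegenerate triple, every element of $\cH_d$ with the same table on $\Sigma^{2d-1}$ has the form $\Theta(z)$. As the triple and $z$ vary, the $\Theta(z)$ are Zariski dense in $\{\det M=0\}$.
\end{Lem}

\begin{proof}
By (R1) and (R2), such an element is obtained through an isomorphism $\Psi:V\to\R^d$ with $\Psi u=\one$ and $\Psi A_a=O_aM\Psi$. Summing over $a$ gives $\Psi\Lambda=M\Psi$. Hence $\Psi(xf)=O_1\Psi f$ for all $f\in\im\Lambda=V_-$. So the $s$-th coordinate of $\Psi$ is a multiple of evaluation at $z_s:=e_{s1}$, and $\Psi u=\one$ fixes the multiple.

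For nondegenerate triples, $\Theta(z)$ determines $z$ and the triple. Indeed, $z$ is read off from $O_1$. With $\omega=\prod_s(x-z_s)$, the hyperplane $\im M=\Psi V_-$ has the normal $(u(z_s)/\dot\omega(z_s))_s$, where a dot denotes the derivative. Together with $u(0)=1$ this determines $u$, and then $\Psi$, $\Lambda$ and $\varphi$. The $\Theta(z)$ thus form a set of dimension $d^2+d-2=\dim\cH_d-1$. The hypersurface $\{\det M=0\}$ is irreducible, since $\det M$ is the determinant of the arbitrary map induced on $\C^d/\C\one$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.sing}]
Let the entries be $\zeta_{il}$, where $i,l\le m$. We use two small numbers, $\eta=2^{-d^C}$ and $\theta=\eta^{8m}$. The symbol $O^*(\cdot)$ hides a moderate factor that does not depend on $C$. We take the constant $C$ so large that $1/\eta$ dominates all such factors. Note that $1/\theta$ is moderate.

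\emph{Step 1: base nodes.} Put $a_s=s/(d+1)$ for $1\le s\le d$, and $r=1/(4(d+1))$. Split the indices into $F=\{1,\dots,m\}$, $H=\{m+1,\dots,2m+1\}$ and three further blocks $G_1,G_2,G_3$ of size $m$. List $i$ will be encoded by the position of node $i\in F$ within the set
\[
Z_i=\{a_i+(-1)^{d-i}\eta^2\zeta_{il}:l\le m\}.
\]
For nodes $z$, let $\ell^z_t\in V$ be the Lagrange polynomials. A linear form $\mu$ on $V$ satisfies $\mu(f)=\sum_t\mu(\ell^z_t)f(z_t)$, and we call $\mu(\ell^z_t)$ its \emph{weight} at $t$. For $u=1$, the entries of $\Theta(z)$ are $M_{st}=(\Lambda\ell^z_t)(z_s)$ and $\pi_t=\varphi(\ell_t^z)$. As long as all $|z_s-a_s|\le r$, the $\ell_t^z$ and their derivatives with respect to $z$ are $O^*(1)$.

\emph{Step 2: testing the sum.} Let $t_+=d$ and $t_-=d-1$. For $i\in F$ put $\kappa^\pm_i=-\dot\ell^{\,a}_{t_\pm}(a_i)$. This number has sign $\pm(-1)^{d-i}$, and it and its reciprocal are $O^*(1)$. Define
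\[
\mu_\pm(f)=\sum_{i\in F}\frac{f(a_i)}{|\kappa_i^\pm|}+\eta^2\big(\tfrac12\mp\zeta\big)f(a_{t_\pm})+\eta\sum_{t\notin F\cup\{t_\pm\}}f(a_t).
\]
Suppose that
\begin{equation}\label{e.near}
z_t\approx a_t\ \ (t\notin F),\qquad z_i=a_i+(-1)^{d-i}\eta^2y_i\ \text{ with }y_i=O^*(1)\ \ (i\in F).
\end{equation}
Since $\ell^z_{t_\pm}(z_i)=0$, Taylor expansion gives $\ell^z_{t_\pm}(a_i)=\kappa_i^\pm(z_i-a_i)+O^*(\eta^4)$. Hence
\begin{equation}\label{e.weight}
\mu_\pm(\ell^z_{t_\pm})=\eta^2\Big(\tfrac12\pm\big(\textstyle\sum_iy_i-\zeta\big)\Big)+O^*(\eta^4).
\end{equation}
All other weights of $\mu_\pm$ are positive. They equal $1/|\kappa_i^\pm|+O^*(\eta^2)$ at $i\in F$, and $\eta+O^*(\eta^2)$ elsewhere.

\emph{Step 3: the triple.} Let $\mu_j(f)=\sum_{t\in G_j}f(a_t)$ for $j\le3$, and let $\mu_4=\mu_+$ and $\mu_5=\mu_-$. Let $b_1,\dots,b_5$ be the squares of the Lagrange polynomials of the five points $a_{m+1},\dots,a_{m+5}$. Put
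\[
g_i(x)=\big((x-a_i)^2-r^2\big)\prod_{\alpha\in Z_i}(x-\alpha)^2\qquad(i\in F).
\]
Then $|g_i|\le1$ on $[0,1]$. Within distance less than $r$ of $a_i$, the polynomial $g_i$ is non-negative only on $Z_i$; it is non-negative everywhere else. With $a_*=a_{2m+1}$, set $u=1$ and $\varphi(f)=\frac1{m+1}\sum_{t\in H}f(a_t)$, and let
\begin{equation}\label{e.lambda}
\Lambda f=f(a_*)+\frac1{2m}\sum_{i\in F}\big(f(a_{m+i})-f(a_*)\big)g_i+\theta\sum_{j=1}^5\big(\mu_j(f)-\mu_j(1)f(a_*)\big)b_j.
\end{equation}
This is a triple, since $\Lambda1=1$ and $\max(2m+2,8)\le d-2$.

Let $\nu(f)=\frac1d\sum_tf(a_t)$. Pass to the triple with $u=1$, the map $f\mapsto(1-\delta)\Lambda f+\delta\nu(f)$ and the form $(1-\delta)\varphi+\delta\nu$. Perturb its $d^2-2$ coordinates, and let $\Prob$ be the resulting table. The symbols $\Lambda$ and $\varphi$ continue to denote the original, unperturbed objects.

\emph{Step 4: proof of (Y).} Choose $z_i\in Z_i$ according to a solution, and let $z_t=a_t$ for $t\notin F$. By step 2, all $\mu_j$ have non-negative weights. All $g_i$ and $b_j$ are non-negative at all nodes. The coefficient of $f(a_*)$ displayed in \eqref{e.lambda} is at least $\frac12-O^*(\theta)$ on $[0,1]$. So $\Theta(z)$ is stochastic for the original triple.

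The weights of $\nu$ are $\frac1d+O^*(\eta^2)$. After mixing with $\nu$, all entries of $M$ and $\pi$ are therefore at least $\delta/(2d)$. Consequently $\Theta(\bar z)$ is stochastic for the perturbed triple and every $\bar z$ within $\delta^2$ of $z$.

By Lemma~\ref{l.nodes}, some equation of $\cN_d$ pulls back to a nonzero rational function of the triple and the nodes, of degree $2^{2^{O(d)}}$. Fix $\bar z$ within $\delta^2$ of $z$, independently of the perturbation, so that it remains nonzero as a function of the triple. Then $\Theta(\bar z)\notin\cN_d$ with probability $1-o(1)$.

\emph{Step 5: proof of (N).} With probability $1-o(1)$ the perturbed triple is nondegenerate. By Lemma~\ref{l.nodes}, a stochastic parametrization of $\Prob$ is then some $\Theta(z)=(M,E,\pi)$, with $z\in[0,1]^d$. The perturbed $u$ is $\approx1$, so for every moderate $f\in V$,
\begin{equation}\label{e.quad}
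\varphi(f)\approx\textstyle\sum_t\pi_tf(z_t),\qquad(\Lambda f)(z_s)\approx\sum_tM_{st}f(z_t).
\end{equation}

We locate the nodes by the following observation. Let $T$ be a set of at most $2m+1$ indices. Suppose that a form $f\mapsto\sum_{t\in T}w_tf(a_t)$ agrees on moderate $f\in V$, up to negligible errors, with a probability measure on the nodes. If $w_t>0$ has a moderate reciprocal, then some node is $\approx a_t$. To see this, let $f=\prod_{s\in T\setminus\{t\}}(x-a_s)^2$. Then $f$ and $(x-a_t)^2f$ are non-negative and have degree at most $4m+2\le d-1$. The first shows that at some node, mass times $f$ has a moderate reciprocal. The second has negligible integral, so that node is $\approx a_t$.

Apply this to $\varphi$. We may then number the nodes so that $z_t\approx a_t$ for $t\in H$. By \eqref{e.quad}, each form $f\mapsto(\Lambda f)(a_{m+j})$ with $j\le5$ is now negligibly close to a probability measure on the nodes. This form is $\theta\mu_j$ plus a combination of evaluations at the points $a_t$, $t\in H$. For $j\le3$, the observation with $T=H\cup G_j$ gives nodes $z_t\approx a_t$ for all $t\in G_j$.

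For $j=4$ and $i\in F$, test the form on
\[
f=\big(r^2/4-(x-a_i)^2\big)\prod_{t\in(H\cup F)\setminus\{i\}}(x-a_t)^2\in V.
\]
The value $\theta\big(f(a_i)/|\kappa_i^+|+O^*(\eta)\big)$ is positive and has a moderate reciprocal. So $f$ is positive at some node, which we call $z_i$, and $|z_i-a_i|<r/2$.

This accounts for all $d$ nodes, and the $\ell^z_t$ are $O^*(1)$. By \eqref{e.quad}, $(\Lambda\ell_t^z)(z_s)\approx M_{st}\ge0$. For $s=i\in F$ and $t=m+i$, formula \eqref{e.lambda} turns this into $g_i(z_i)\ge-O^*(\theta)$. The first factor of $g_i(z_i)$ is at most $-\frac34r^2$, so
\[
\operatorname{dist}(z_i,Z_i)^{2m}=O^*(\theta),\qquad\text{and hence}\qquad\operatorname{dist}(z_i,Z_i)=O^*(\eta^4).
\]
Thus \eqref{e.near} holds with $y_i=\zeta_{i\,l(i)}+O^*(\eta^2)$ for suitable indices $l(i)$.

Finally take $(s,t)=(m+4,t_+)$ and $(m+5,t_-)$. We get $\theta\mu_\pm(\ell^z_{t_\pm})\gtrsim0$. By \eqref{e.weight}, the integer $\sum_i\zeta_{i\,l(i)}-\zeta$ has absolute value at most $\frac12+O^*(\eta^2)$. So it is zero, and the instance is solvable.
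\end{proof}

\end{document}
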